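# Convex sets with prescribed quadric asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Legaz, Noll and Sosa characterized the closed convex sets on which quadratic functions attain their finite infima by the absence of quadric asymptotes. We ask which quadrics this criterion really needs, and find an explicit class, which we call essential. An inessential quadratic function attains its finite infimum on every closed convex set without flat asymptotes. Every essential one is, up to positive factors and additive constants, the only quadratic which fails to do so on a suitable set of this kind. More generally, we determine all finite lists of affine types which occur as the complete list of quadric asymptotes of a closed convex set in $\mathbb R^n$.

## 1. Introduction

By a theorem of Frank and Wolfe [2], a quadratic program over a polyhedron has a solution whenever its value is finite. Convex sets which share this property with polyhedra are called Frank-and-Wolfe sets. Martínez-Legaz, Noll and Sosa [9] proved that a closed convex set is Frank-and-Wolfe if and only if it has no *q-asymptote*, a quadric analogue of Klee's flat asymptotes, or *f-asymptotes* [4].

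This criterion involves all quadrics, and some of them are superfluous. In the plane, for instance, a hyperbola cannot be a q-asymptote unless some line is an asymptote as well [9, Example 5.1]. One might hope that in higher dimensions, too, asymptotes of one kind force asymptotes of a simpler kind, so that only a few kinds have to be tested. Which quadrics are really needed? Can a convex set have exactly one q-asymptote, and if so, which quadrics occur in this way?

We call a quadratic function *essential* in two cases: when it is nonconvex and has no stationary point, and when it has a stationary point and its Hessian has at least one positive and at least two negative eigenvalues. We show that inessential quadrics occur as q-asymptotes only in the presence of an f-asymptote. In contrast, every essential quadric is the sole q-asymptote of some closed convex set without f-asymptotes. So not one essential quadric can be dropped from the criterion.

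We then ask which quadrics can occur together. Our main result says that for $n\ge3$ a finite list of affine types, with repetitions allowed, is the complete list of q-asymptotes of a closed convex set in $\mathbb R^n$ if and only if all its members are essential and it does not contain both an elliptic paraboloid and a quadric with a unique center. In the plane the possible nonempty finite lists consist of one or two parabolas.

Earlier work gives classes of Frank-and-Wolfe sets and individual counterexamples. The classes include sums of a compact convex set and a polyhedral cone (Kummer [6], with a converse in [10]). They also include polyhedra cut by one convex quadratic inequality (Luo and Zhang [8]) or by one convex polynomial inequality (Lee, Li and Pham [7]). Unattained infima on particular convex sets without f-asymptotes were found in $\mathbb R^4$ in [8], in $\mathbb R^3$ by Belousov and Klatte [1], and in $\mathbb R^2$ in [9]. Such an example concerns one objective, whereas our problem requires control of all quadratic objectives on the set at once. The possible dimensions of flat asymptotes were studied by Klee [4, 5]; see also Goossens [3] and, for asymptotic cones, Soltan [11]. We know of no earlier treatment of the corresponding question for quadrics.

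Section 2 introduces essential quadrics. Section 3 proves attainment for inessential ones and derives the necessary conditions. Section 4 gives a method for constructing convex sets with few q-asymptotes, and Section 5 uses it to prove the main result. Section 6 draws the consequences for Frank-and-Wolfe sets.

### Notations

Convex sets are assumed nonempty. The recession cone of $F$ is $0^+F$, the Euclidean norm is $\|\cdot\|$, and $\langle u\rangle=1+\|u\|$. The letter $C$ denotes constants which may change from line to line.

A quadratic function is a polynomial $f(X)=\frac12X^TAX+b^TX+c$ with $A=A^T$, possibly $A=0$. Its polar form is
$$\hat f(X,X')=\tfrac12X^TAX'+\tfrac12b^T(X+X')+c .$$
For a convex combination we have $f(\sum_k\lambda_kX_k)=\sum_{j,k}\lambda_j\lambda_k\hat f(X_j,X_k)$.

## 2. Essential quadrics

We call a quadratic function an *obstruction* for $F$ if it is bounded below on $F$ and does not attain its infimum there. A convex set without obstructions is a *Frank-and-Wolfe set*, or *FW-set*.

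Let $F$ be closed and convex. An affine subspace $M$ is an *f-asymptote* of $F$ if $F\cap M=\emptyset$ and $\operatorname{dist}(F,M)=0$. Following [9], a quadric $Q=\{q=0\}$ with $\deg q=2$ is a *q-asymptote* of $F$ if $F\cap Q=\emptyset$ and there are $X_k\in F$, $Y_k\in Q$ with $X_k-Y_k\to0$ and $q(X_k)\to0$.

We always choose the sign of $q$ so that $q>0$ on $F$, and we identify the asymptote with this function $q$ up to a positive factor. The next lemma is implicit in [9, Theorem 3]. We give a short proof.

**Lemma 1.** *Let $F$ be closed and convex, $\deg q=2$, and $q>0$ on $F$. Then $q$ is a q-asymptote of $F$ if and only if $\inf_Fq=0$.*

**Proof:** Necessity is clear. Let $X_k\in F$ with $q(X_k)\to0$. We have to find zeros of $q$ near $X_k$.

If $A$ has an eigenvalue $-\mu<0$, choose a corresponding unit eigenvector $d_k$ with $\nabla q(X_k)^Td_k\le0$. Then $q(X_k+td_k)\le q(X_k)-\mu t^2/2$ for $t\ge0$. So there is a zero within distance $(2q(X_k)/\mu)^{1/2}$ of $X_k$.

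If $q$ has no stationary point, there is $d$ with $Ad=0$ and $b^Td=1$, and $X_k-q(X_k)d$ is a zero.

In the remaining case $q(X)=\|LX-a\|^2-\rho^2$ with $L$ linear and surjective and $\rho\ge0$. The distance from $LX_k-a$ to the sphere of radius $\rho$ tends to $0$, and we apply a right inverse of $L$. □

Two polynomials $q,q'$ of degree two have the same *type* if $q'=\lambda\,q\circ T$ with $\lambda>0$ and $T$ an affine bijection. The types in $\mathbb R^n$ are represented by
$$P(p,m):\quad\sum_{i=1}^pX_i^2-\sum_{i=p+1}^{p+m}X_i^2+X_n,\qquad 1\le p+m\le n-1,$$
$$Z(p,m,c):\quad\sum_{i=1}^pX_i^2-\sum_{i=p+1}^{p+m}X_i^2+c,\qquad 1\le p+m\le n,\quad c\in\{-1,0,1\}.$$
We call these *parabolic* and *central*, respectively. By our sign convention, the type of a q-asymptote records on which side of the quadric $F$ lies. Thus $P(0,n-1)$ is an elliptic paraboloid with $F$ inside. A central quadric has a unique center exactly when $p+m=n$.

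**Definition 1.** The *essential* types are $P(p,m)$ with $m\ge1$, and $Z(p,m,c)$ with $p\ge1$ and $m\ge2$. A quadratic function is essential if it has degree two and essential type. All other quadratic functions are *inessential*. □

Adding a constant does not affect this property. In $\mathbb R^n$ there are $\binom n2+3\binom{n-1}2=(n-1)(2n-3)$ essential types. The only one in the plane is the parabola $P(0,1)$.

## 3. Asymptotes which force other asymptotes

We use two facts from [9, Theorem 1 and Proposition 1]. If $F$ is closed, convex and has no f-asymptotes, then no convex quadratic function is an obstruction for $F$. Moreover, every affine image of such a set is again closed and has no f-asymptotes.

**Theorem 1.** *Let $F$ be a closed convex set without f-asymptotes. Then every inessential quadratic function $q$ which is bounded below on $F$ attains its infimum on $F$.*

**Proof:** 1) The convex case is the first fact above. So we may assume that $q$ is the normal form $Z(p,m,c)$ with $p=0$ or $m=1$. By the second fact we may project $F$ on the first $p+m$ coordinates, and hence assume $p+m=n$. If $p=0$, then $q=c-\|X\|^2$, so $F$ is compact and we are done.

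2) Let $m=1$ and $p\ge1$, and let $X_k$ be a minimizing sequence. We may assume $\|X_k\|\to\infty$ and $X_k/\|X_k\|\to d\in0^+F$. As $q(X_k)$ is bounded, the quadratic part of $q$ vanishes at $d$. We can therefore choose linear coordinates $(x,w,z)$ in which
$$q=xz+\|w\|^2+c,\qquad d=(0,0,1).$$
Since $q(X+td)=q(X)+tx$, we have $x\ge0$ on $F$. Also $z_k\to+\infty$. Hence both $x_kz_k$ and $\|w_k\|^2$ are bounded. It follows that $x_k\to0$ and, for a subsequence, $w_k\to\bar w$.

The projection of $F$ on the coordinates $(x,w)$ is closed, so $F$ contains a point $(0,\bar w,\bar z)$. The value of $q$ there is $\|\bar w\|^2+c\le\lim q(X_k)$. □

**Example 1.** The stationary point is needed in part 2). Consider the set $\{X_2^2\le X_1,\ X_3^2\le X_1+1\}$ of [1], which has no f-asymptotes. On it the function $2X_1-2X_2X_3+1$ is positive and has infimum $0$. Its Hessian has only one negative eigenvalue, but its type is $P(1,1)$. □

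There are two situations in which infinitely many q-asymptotes are unavoidable.

**Proposition 1.** *A closed convex set with an f-asymptote has a continuum of q-asymptotes.*

**Proof:** Write the f-asymptote as $\{LX=a\}$ with $L$ surjective. The convex set $L(F)-a$ does not contain $0$, so there is $\eta\ne0$ with $\eta^T(LX-a)\ge0$ on $F$. For each $\lambda>0$ the function $\|LX-a\|^2+\lambda\eta^T(LX-a)$ is positive on $F$ with infimum $0$. These functions have different zero sets, and Lemma 1 applies. □

**Proposition 2.** *Suppose a closed convex set $F\subset\mathbb R^n$ has a q-asymptote of type $P(0,n-1)$ and a q-asymptote $q$ with a unique center. Then $F$ has a continuum of q-asymptotes.*

**Proof:** Choose coordinates $(u,z)\in\mathbb R^{n-1}\times\mathbb R$ such that $z>\|u\|^2$ on $F$. Write $q=\alpha z^2+z\ell(u)+h(u)$ with $\ell$ affine and $h$ quadratic. Take $(u_k,z_k)\in F$ with $q(u_k,z_k)\to0$. This sequence has no cluster point, so $z_k\to\infty$.

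Now $\ell(u_k)=O(z_k^{1/2})$ and $h(u_k)=O(z_k)$. Dividing by $z_k^2$ gives $\alpha=0$. Dividing by $z_k$ then shows that $\ell(u_k)$ is bounded, and we may assume $\ell(u_k)\to a$. By Lemma 1 all functions
$$q+\lambda(\ell-a)^2,\qquad\lambda\ge0,$$
are q-asymptotes. The Hessian of $q$ is nonsingular, so $\ell$ is not constant. Hence these functions are distinct. They all have the same terms in $z$, so no two are proportional. □

**Remark 1.** An essential quadratic is irreducible and changes sign, so its zero set determines it up to a factor. In view of Theorem 1 and the proof of Proposition 1, the statement that $F$ has exactly $N$ q-asymptotes therefore means the same whether we count equations or surfaces.

## 4. Convex sets spanned by sparse sequences

Our sets are convex hulls of a steep epigraph and a very sparse sequence of points. The sparseness will allow us to analyze an arbitrary quadratic function through its values along the sequence.

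Write $X=(u,z)\in\mathbb R^{n-1}\times\mathbb R$ and $e=(0,1)$. Let $D\subset\mathbb R^{n-1}$ be closed and convex.

**Definition 2.** An *admissible system over $D$* is a nonempty finite family of quadratic functions $q_i=z\ell_i(u)+h_i(u)$, with $\ell_i\ge1$ on $D$, together with curves $\gamma_i(t)=(u_i(t),z_i(t))$ which behave as follows when $t\to\infty$.

- **(A1)** $z_i(t)\to\infty$, and eventually $u_i(t)\in D$ and $\langle u_i(t)\rangle\le z_i(t)^{4/5}$.
- **(A2)** $q_i(\gamma_i(t))\to0$, and eventually $q_j(\gamma_i(t))>0$ for all $j$.
- **(A3)** $|f(\gamma_i(t))|\to\infty$ for every quadratic $f\notin\operatorname{span}\{1,q_i\}$. □

Given such a system and numbers $\nu\ge10$, $R\ge2$, put
$$B=\{(u,z):u\in D,\ z\ge R\langle u\rangle^\nu\}.$$
Choose points $X_k=(u_k,z_k)=\gamma_{i(k)}(t_k)$ for $k\ge1$, using every curve infinitely often. We take $t_k\ge k+1$ so large that the eventual properties in (A1) and (A2) hold at $t_k$, and that
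$$z_1\ge R,\qquad z_{k+1}\ge z_k^8 .$$
Define
$$F=\operatorname{conv}\big(B\cup\{X_1,X_2,\dots\}\big)+\mathbb R_+e .\tag{1}$$
The projection of $F$ on the $u$-space is $D$. By convexity,
$$z\ge R\quad\text{and}\quad\langle u\rangle\le z^{4/5}\qquad\text{on }F.\tag{2}$$

**Proposition 3.** *If $R$ is large enough, depending only on the $q_i$, then the following hold.*

(i) *$F$ is closed and convex.*

(ii) *Each $q_i$ is positive on $F$ with infimum $0$.*

(iii) *Every obstruction for $F$ is either of the form $\lambda q_i+\mu$ with $\lambda>0$, or of the form $z\ell(u)+h(u)$ with $\inf_D\ell=0$.*

**Proof:** 1) The set $S=B\cup\{X_k:k\ge1\}$ is closed. Consider a convergent sequence in $F$. By Carathéodory's theorem its terms can be written as $\sum_{r=0}^n\lambda_r^jY_r^j+\sigma^je$, with convex weights $\lambda^j_r$, points $Y_r^j=(u_r^j,z_r^j)\in S$, and $\sigma^j\ge0$.

The numbers $\lambda_r^j$, $\lambda_r^jz_r^j$ and $\sigma^j$ are bounded, so we may assume that they converge. We may also assume that for each $r$ either $Y_r^j$ converges in $S$ or $z_r^j\to\infty$. In the second case $\lambda_r^j\to0$, and by (2) the term $\lambda_r^jY_r^j$ tends to a nonnegative multiple of $e$. So the limit lies in $F$. This proves (i).

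2) Since $B$ is convex, each $X\in F$ has the form
$$X=\sum_{k\ge0}\lambda_kX_k+\sigma e,\tag{3}$$
where the sum is a finite convex combination, $X_0=(u_0,z_0)\in B$ and $\sigma\ge0$. Call a pair $(j,k)$ *regular* if $j\ne k$ or $j=k=0$. For regular pairs,
$$\langle u_j\rangle\langle u_k\rangle\le(z_j+z_k)^{9/10}.$$
To see this let $j\le k$. If $j=0$, then $\langle u_j\rangle\le z_0^{1/10}$. Otherwise $\langle u_j\rangle\le z_j^{4/5}\le z_k^{1/10}$. In both cases $\langle u_k\rangle\le z_k^{4/5}$.

Now let $f=z\ell(u)+h(u)$ be quadratic with $\ell\ge\beta>0$ on $D$. Its polar form is $\frac12\big(z\ell(u')+z'\ell(u)\big)+\hat h(u,u')$, and $|\hat h(u,u')|\le C_h\langle u\rangle\langle u'\rangle$. Hence for regular pairs
$$\hat f(X_j,X_k)\ge\tfrac\beta2(z_j+z_k)-C_h(z_j+z_k)^{9/10}.\tag{4}$$

For $f=q_i$ we may take $\beta=1$, and the right-hand side is positive once $R$ is large. The remaining values $\hat q_i(X_k,X_k)=q_i(X_k)$, $k\ge1$, are positive by (A2). Since $q_i$ also increases in the direction $e$, it is positive on $F$. Its infimum is $0$ by (A2). This proves (ii).

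3) Let $f=\alpha z^2+z\ell(u)+h(u)$ be an obstruction. By (2), $f=\alpha z^2+O(z^{9/5})$ on $F$. So $f$ would be unbounded below if $\alpha<0$ and coercive on $F$ if $\alpha>0$. Hence $\alpha=0$, and $e\in0^+F$ gives $\beta:=\inf_D\ell\ge0$. If $\beta=0$ we are done, so assume $\beta>0$.

By (4) there is a constant $C$, independent of the representation (3), such that $f+C\ge0$ on $F$ and $\hat f(X_j,X_k)+C\ge\frac\beta4(z_j+z_k)$ for regular pairs. Summing over all pairs gives
$$f(X)+C\ \ge\ \beta\sigma+\frac\beta2\Big(\lambda_0z_0+\sum_{k\ge1}\lambda_k(1-\lambda_k)z_k\Big)+\sum_{k\ge1}\lambda_k^2\big(f(X_k)+C\big).\tag{5}$$

Suppose $f(X_k)\to+\infty$, and let $X$ range over a sublevel set of $f$ in $F$. Then (5) bounds $\sigma$, $\lambda_0z_0$, and the sum of the terms $\lambda_kz_k$ with $k\ge1$ and $\lambda_k\le\frac12$. If $k\ge1$ and $\lambda_k>\frac12$, the last sum in (5) bounds $f(X_k)$, which confines $k$ to a fixed finite set. So the last coordinate of $X$ is bounded. By (2) the sublevel sets are compact, which is impossible for an obstruction.

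Therefore $f(X_k)$ has a bounded subsequence, which we may take on a single curve $\gamma_i$. By (A3), $f=\lambda q_i+\mu$. Finally $\ell=\lambda\ell_i$ gives $\lambda>0$. □

From now on $R$ is chosen as in Proposition 3. To deal with the second alternative in (iii) we compare a point with a nearby point at which $\ell$ vanishes. Over polyhedral bases, the expansion in powers of $z$ and a comparison of this kind are also used in [7, Section 4.1].

Let $x$ be the first coordinate of $u$, and put $H=\{u:x\ge1\}$.

**Lemma 2.** *Let $D\subset H$, let $D^*\subset D\cap\{x=1\}$ be a FW-set, and let $h$ be quadratic. Suppose there is $C$ such that for every $(u,z)\in F$ some $u^*\in D^*$ satisfies*
$$|h(u)-h(u^*)|\le C(x-1)z^{9/10}.\tag{6}$$
*Then for $\kappa>0$ the function $f=\kappa(x-1)z+h(u)$ is not an obstruction for $F$.*

**Proof:** Let $f$ be bounded below on $F$. Every value of $h$ on $D^*$ is a value of $f$ on $F$. So $h$ has a minimum $\mu$ on $D^*$, and $f$ takes the value $\mu$ on $F$. By (6), $f\ge\mu$ at all points of $F$ with $z>(C/\kappa)^{10}$. The rest of $F$ is compact, so $f$ attains its infimum. □

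**Corollary 1.** *If $D=\mathbb R^{n-1}$ or $D=H$, the obstructions for $F$ are exactly the functions $\lambda q_i+\mu$ with $\lambda>0$.*

**Proof:** We have to exclude $f=z\ell(u)+h(u)$ with $\inf_D\ell=0$. If $\ell=0$, this follows from the Frank and Wolfe theorem on $D$. Otherwise $D=H$ and $\ell=\kappa(x-1)$ with $\kappa>0$. Take $D^*=\{x=1\}$, and obtain $u^*$ from $u$ by replacing $x$ with $1$. Then $|h(u)-h(u^*)|\le C(x-1)\langle u\rangle$, and (2) gives (6). □

## 5. Prescribing the q-asymptotes

We first prepare curves which satisfy (A3). Put $L_1=\log t$ and $L_{j+1}=\log L_j$. For integers $i\ge1$ and $d\ge0$ let
$$\theta_i(t)=i+\frac1{L_1},\qquad w(t)=(L_2,\dots,L_{d+1}),\qquad v_i(t)=\big(t,\ t\theta_i(t),\ w(t)\big).$$
When $d=0$ the variable $w$ is absent. We call a curve *free* if every nonconstant polynomial tends to infinity in absolute value along it.

**Lemma 3.** (i) *If $\pi(\theta,w)$ is a nonzero polynomial, then $|\pi(\theta_i(t),w(t))|=t^{o(1)}$.*

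(ii) *The curves $w(t)$, $v_i(t)$ and $(v_i(t),\exp t)$ are free.*

(iii) *Let $u(t)$ be free with $\|u(t)\|=O(\exp t)$, and let $\deg g=2$. Then $q=z-g(u)$ and*
$$\gamma(t)=\big(u(t),\ g(u(t))+\exp(-3t)\big)\tag{7}$$
*satisfy* (A3).

**Proof:** 1) Expand $\pi(\theta_i,w)$ in the monomials $L_1^{-k_0}L_2^{k_1}\cdots L_{d+1}^{k_d}$. The ratio of two distinct monomials tends to $0$ or $\infty$, so one term dominates. Each monomial is $t^{o(1)}$, which gives (i). Each nonconstant monomial with $k_0=0$ tends to infinity, so $w(t)$ is free.

2) For a nonconstant polynomial $g(x,y,w)$ write $g(t,t\theta,w)=\sum_kt^k\pi_k(\theta,w)$. If $g$ involves $x$ or $y$, then $\pi_k\ne0$ for some $k\ge1$, and (i) shows $|g(v_i(t))|\to\infty$. Otherwise part 1) applies. So $v_i$ is free.

Next expand a polynomial in $(v,s)$ in powers of $s$. Along $v_i$ its coefficients grow at most polynomially in $t$, and the leading one eventually stays away from $0$. Hence $(v_i(t),\exp t)$ is free.

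3) Since $\|\gamma(t)\|=O(\exp 2t)$, a quadratic $f$ satisfies $f(\gamma(t))=f\big(u(t),g(u(t))\big)+o(1)$. This diverges unless the polynomial $f(u,g(u))$ is a constant $\mu$. In that case $q$ divides $f-\mu$, and the quotient is constant because $\deg q=2$. □

For central quadrics we use coordinates $(x,y,w,z)$ with $w\in\mathbb R^{n-3}$. Given an essential type $Z(p,m,c_i)$, let $r_i(w)$ be a quadratic form with $p-1$ positive and $m-2$ negative squares. Then
$$q_i=x(z+i^2x)-(y+i)^2+r_i(w)+c_i\tag{8}$$
has that type. Let $\gamma_i(t)$ be the point with $x=t$, $y=t^2\theta_i(t)$ and $w=w(t)$ at which $q_i=\exp(-3t)$. Its last coordinate is
$$z_i(t)=t^3\theta_i(t)^2+O(t).\tag{9}$$

**Lemma 4.** *Any nonempty finite family of functions (8) with distinct indices $i$, together with these curves, is admissible over $H$.*

**Proof:** Here $\ell_i=x\ge1$ on $H$. Property (A1) follows from (9) and $\|u_i(t)\|=O(t^2)$. For $j\ne i$ we have along $\gamma_i$
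$$q_j-q_i=(j^2-i^2)x^2-2(j-i)y+O(\langle w\rangle^2)=\big((j-i)^2+o(1)\big)t^2,$$
which gives (A2).

For (A3) let $f\notin\operatorname{span}\{1,q_i\}$. After subtracting a multiple of $q_i$, we may assume that $f$ is nonconstant and does not contain the monomial $xz$. Give $x^ay^bz^cw^\alpha$ the weight $a+2b+3c$. By (9), its value along $\gamma_i$ is
$$t^{a+2b+3c}\big(\theta_i^{\,b+2c}w^\alpha+O(t^{-1})\big).$$
If two distinct monomials have the same $a+2b+3c$, the same $b+2c$ and the same $\alpha$, their triples $(a,b,c)$ differ by a multiple of $(1,-2,1)$. In degree at most two this happens only for $xz$ and $y^2$.

So if $k$ is the largest weight occurring in $f$, then $f(\gamma_i(t))=t^k\big(\pi(\theta_i,w)+O(t^{-1/2})\big)$ with $\pi\ne0$. For $k\ge1$ this diverges by Lemma 3 (i). For $k=0$ the function $f$ depends on $w$ alone, and Lemma 3 (ii) applies. □

We can now prove the main result.

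**Theorem 2.** *Let $n\ge3$ and $N\ge1$, and let $\tau_1,\dots,\tau_N$ be types in $\mathbb R^n$, not necessarily distinct. The following are equivalent.*

(i) *Some closed convex set $F\subset\mathbb R^n$ has exactly $N$ q-asymptotes, and their types are $\tau_1,\dots,\tau_N$.*

(ii) *All $\tau_i$ are essential, and the list does not contain both $P(0,n-1)$ and a type $Z(p,m,c)$ with $p+m=n$.*

*A set as in* (i) *has no f-asymptotes.*

**Proof:** 1) Assume (i). By Proposition 1 the set $F$ has no f-asymptotes. Its q-asymptotes are obstructions, hence essential by Theorem 1. Proposition 2 gives the rest of (ii).

Now assume (ii). We construct pairwise nonproportional functions $q_i$ of type $\tau_i$ and a closed convex set $F$ with two properties. Each $q_i$ is positive on $F$ with infimum $0$, and every obstruction for $F$ has the form $\lambda q_i+\mu$ with $\lambda>0$. By Lemma 1 this gives (i).

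For $\tau_i=P(p,m)$ we always take $q_i=z-g_i(u)$ and a curve of the form (7) over a free curve $u_i(t)$. The quadratic part of $g_i$ must have $m$ positive and $p$ negative squares. Then (A3) holds by Lemma 3. For two parabolic indices $j\neq i$, property (A2) follows once we know that $g_i>g_j$ along $u_i(t)$ for large $t$.

2) *Suppose all types are parabolic.* Write $u=(x,y,w)$ with $w\in\mathbb R^{n-3}$. Put $u_i(t)=v_i(t)$ and
$$g_i=\frac{(x+iy)^2}{1+i^2}+\varepsilon_i\frac{(y-ix)^2}{2+N^2}+r_i(w).$$
By choosing $\varepsilon_i\in\{-1,0,1\}$ and the quadratic form $r_i$ we obtain any essential parabolic type. Along $v_i(t)$,
$$t^{-2}g_j\ \longrightarrow\ 1+i^2-(i-j)^2\Big(\frac1{1+j^2}-\frac{\varepsilon_j}{2+N^2}\Big).$$
The limit equals $1+i^2$ for $j=i$ and is strictly smaller for $j\ne i$. So the system is admissible over $H$, and Proposition 3 and Corollary 1 settle this case.

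3) *Suppose $P(0,n-1)$ does not occur.* For the central types use (8) and the curves of Lemma 4. For $\tau_i=P(p,m)$ put $u_i(t)=v_i(t)$ and
$$g_i=\begin{cases}x^2+2iy-i^2x+r_i(w)&\text{if }p=0,\\[2pt]2x^2-2(y-ix)^2+r_i(w)&\text{if }p\ge1.\end{cases}$$
In the first line $r_i$ is a sum of $m-1$ squares, which is possible because $m\le n-2$. In the second line $r_i$ has $m-1$ positive and $p-1$ negative squares. Along $v_i(t)$, a function $g_j$ of the first or second kind equals, respectively,
$$t^2+\big(i^2-(i-j)^2\big)t+o(t)\qquad\text{or}\qquad\big(2-2(i-j)^2+o(1)\big)t^2 .$$
In every combination $g_i>g_j$ for $j\ne i$ and large $t$, and $z_i(t)$ is of exact order $t^2$.

It remains to check (A2) for mixed pairs. Along a parabolic curve $\gamma_i$, a central $q_j$ equals $tz_i(t)+O(t^2)$, which is eventually positive. Along a central curve $\gamma_i$, a parabolic $g_j$ is at most $Ct^2$, while $z_i(t)\sim i^2t^3$. So the system is admissible over $H$, and we conclude as before.

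4) *Suppose $P(0,n-1)$ and some central types occur.* By (ii), all these central types have $3\le p+m\le n-1$. We apply the construction twice. Use coordinates $(v,s,z)$ with $v=(x,y,w)\in\mathbb R^{n-2}$, and put $u=(v,s)$.

First apply part 3) in $\mathbb R^{n-1}$ to the central types alone, with $s$ as last coordinate and $\nu=10$. We obtain a closed convex set
$$D=\operatorname{conv}\big(B_D\cup\{Y_1,Y_2,\dots\}\big)+\mathbb R_+(0,1),\qquad B_D=\{(v,s):x\ge1,\ s\ge\Psi(v)\},$$
where $\Psi(v)=R_D\langle v\rangle^{10}$. The points $Y_k$ have $x\ge2$, and $\langle v\rangle\le s^{4/5}$ on $D$. The obstructions for $D$ are the functions $\lambda q_j+\mu$ with $\lambda>0$ and $q_j(u)$ one of our central quadratics.

For the parabolic types put $u_i(t)=(v_i(t),\exp t)$, which lies in $B_D$ for large $t$, and
$$g_i(u)=(s+2iy-i^2x)^2+r_i(v).$$
Every essential parabolic type arises from a suitable quadratic form $r_i$ on $\mathbb R^{n-2}$. Along $u_i(t)$ we have
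$$g_i\sim\exp2t,\qquad g_i-g_j=2\big((i-j)^2+o(1)\big)\,t\exp t .$$
So these functions and curves form an admissible system over $D$.

Define $F$ by (1) with $\nu=1000$, taking the $t_k$ so large that $\langle v\rangle^{1000}\le z$ at every $X_k$. By convexity and (2),
$$\langle v\rangle\le z^{1/1000}\quad\text{and}\quad\langle u\rangle\le z^{4/5}\qquad\text{on }F.\tag{10}$$
The parabolic $q_i$ are positive on $F$ with infimum $0$ by Proposition 3. The same holds for the central $q_j$, because $F$ projects onto $D$.

5) It remains to examine, in the situation of part 4), an obstruction $f=z\ell(u)+h(u)$ with $\inf_D\ell=0$. Write $\ell=\alpha s+\ell_0(v)$. Then $\alpha\ge0$, since $(0,1)\in0^+D$.

a) Suppose $\alpha>0$. There is $\delta>0$ with $\ell(u)\ge\delta\langle u\rangle$ for all $u\in D$ of large norm. For such $u$ and $(u,z)\in F$ we get $f\ge\delta\langle u\rangle^{9/4}-C\langle u\rangle^2$. So along a minimizing sequence $(u^k,z^k)$ we may assume $u^k\to\bar u\in D$.

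If $\ell(\bar u)>0$, then $z^k$ is bounded and the infimum is attained. If $\ell(\bar u)=0$, then $f(u^k,z^k)\ge h(u^k)\to h(\bar u)$, and $h(\bar u)$ is the value of $f$ at any point of $F$ above $\bar u$. Again the infimum is attained. So this case cannot occur.

b) Hence $\alpha=0$. As $D$ projects onto the half-space $\{v:x\ge1\}$, we have $\ell=\kappa(x-1)$ with $\kappa\ge0$. If $\kappa=0$, then $f=h$ is an obstruction for $D$ and has the required form. We exclude $\kappa>0$ by applying Lemma 2 with $D^*=B_D\cap\{x=1\}$.

First, $D^*$ is a FW-set. Let $as^2+s\ell'(y,w)+h'(y,w)$ be a quadratic which is bounded below on $D^*$. If $a>0$, it is coercive there. Otherwise $a=0$, and $\ell'$ is nonnegative everywhere, hence constant. If $\ell'>0$, the function is again coercive on $D^*$. If $\ell'=0$, we have an unconstrained quadratic problem in $(y,w)$, which has a solution.

c) To verify (6), fix $(u,z)\in F$ with $u=(v,s)$ and $v=(x,y,w)$. Put $v^*=(1,y,w)$, and let $T$ be the affine function tangent to $\Psi$ at $v^*$. With $K=11R_D\langle v\rangle^{10}$ we have
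$$T\le\Psi,\qquad\|\nabla T\|\le K,\qquad T(v')\le K\langle v'\rangle\quad\text{for all }v'.$$
We claim that
$$T(v')\le s'+K^5(x'-1)\qquad\text{for all }(v',s')\in D.\tag{11}$$
On $B_D$ this follows from $T\le\Psi$. At a point $Y_k=(v',s')$ put $\rho=\langle v'\rangle$. Distinguishing $\rho\le K^4$ from $\rho>K^4$, we find
$$T(v')-s'\le K\rho-\rho^{5/4}\le K^5\le K^5(x'-1).$$
Inequality (11) is preserved under convex combinations and under increasing $s'$, so it holds on $D$.

Applying (11) at $(v,s)$ gives
$$\Psi(v^*)=T(v^*)\le T(v)+K(x-1)\le s+2K^5(x-1).$$
Therefore $u^*=\big(v^*,\,s+2K^5(x-1)\big)$ belongs to $D^*$, and $\|u^*-u\|\le C(x-1)\langle v\rangle^{50}$. Using $x-1\le\langle u\rangle$ and (10), we obtain
$$|h(u^*)-h(u)|\le C\|u^*-u\|\big(\langle u\rangle+\|u^*-u\|\big)\le C(x-1)\langle v\rangle^{100}\langle u\rangle\le C(x-1)z^{9/10}.$$
The constants do not depend on $(u,z)$. This is (6), and the proof is complete. □

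In the plane the number of asymptotes is restricted as well.

**Proposition 4.** *A nonempty finite list of types is the complete list of q-asymptotes of a closed convex set in $\mathbb R^2$ if and only if it consists of one or two copies of $P(0,1)$.*

**Proof:** 1) Take $g_\pm(u)=u^2\pm u$ and the curves (7) over $u_\pm(t)=\pm t$. One or both of the functions $z-g_\pm(u)$ form an admissible system over $\mathbb R$. Corollary 1 gives the required sets.

2) Conversely, by Proposition 1 and Theorem 1 all q-asymptotes have type $P(0,1)$. The set $F$ is unbounded, and any nonzero direction of recession is the axis direction of each of these parabolas. In suitable coordinates they are therefore $q_i=z-g_i(u)$.

For each $i$ there is a sequence in $F$ with $q_i\to0$ along which $u\to+\infty$ or $u\to-\infty$. Suppose the same sign occurs for $i$ and $j$. Since $q_j=q_i+g_i-g_j$ is positive on $F$, the limit of the polynomial $g_i-g_j$ at that end of the line is nonnegative. By symmetry it is also nonpositive, so $g_i=g_j$. Hence there are at most two q-asymptotes. □

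## 6. Application to Frank-and-Wolfe sets

The case $N=1$ gives a converse of Theorem 1 in a strong form.

**Theorem 3.** *For a quadratic function $q$ on $\mathbb R^n$ the following are equivalent.*

(i) *$q$ is essential.*

(ii) *$q$ is an obstruction for some closed convex set without f-asymptotes.*

(iii) *There is a closed convex set without f-asymptotes whose obstructions are exactly the functions $\lambda q+\mu$ with $\lambda>0$, $\mu\in\mathbb R$.*

**Proof:** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 1. Let $q$ be essential, so that $n\ge2$. Theorem 2 or Proposition 4, followed by an affine change of coordinates, gives a closed convex set $F$ whose only q-asymptote is $q$. By Proposition 1 it has no f-asymptotes.

Any obstruction $f$ for $F$ has degree two by Theorem 1. By Lemma 1 the function $f-\inf_Ff$ is then a q-asymptote, hence a positive multiple of $q$. □

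This yields the irredundant form of the criterion of [9].

**Corollary 2.** *A closed convex set in $\mathbb R^n$ is Frank-and-Wolfe if and only if it has no f-asymptote and no essential q-asymptote. The statement becomes false if any single essential quadric is exempted.*

**Proof:** The squared distance to an f-asymptote is an obstruction, and so is a q-asymptote. The converse follows from Theorem 1 and Lemma 1. The last assertion follows from Theorem 3 (iii). □

A convex cone is Frank-and-Wolfe as soon as its two-dimensional projections are, by Mirkil's theorem (see [10, Lemma 1 and Corollary 6]). For general convex sets no reduction by projections is possible, nor is there one in terms of the number of negative eigenvalues.

**Corollary 3.** *Let $1\le m\le n-1$. There is a closed convex set $F\subset\mathbb R^n$ which is not Frank-and-Wolfe, although it has both of the following properties.*

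(i) *$T(F)$ is Frank-and-Wolfe for every affine map $T:\mathbb R^n\to\mathbb R^{k}$ with $k<n$.*

(ii) *Every quadratic function which is bounded below on $F$, and whose Hessian does not have exactly $m$ negative eigenvalues, attains its infimum on $F$.*

**Proof:** Apply Theorem 3 (iii) to a function $q$ of type $P(n-1-m,m)$. Property (ii) is immediate. If $f$ were an obstruction for $T(F)$, then $f\circ T$ would be an obstruction for $F$ which is invariant under translation in some nonzero direction. But $q$ has no such direction. □

**Remark 2.** Theorem 2 concerns sets with finitely many q-asymptotes. We do not determine which collections of types occur when infinitely many are allowed.
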